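# Beyond Polynomials: Complete Ranking Function Synthesis Modulo a Weak Arithmetic in Exponential Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhu and Kincaid gave a termination analysis for loops in polynomial arithmetic that succeeds whenever the loop has a (lexicographic) polynomial ranking function modulo the theory LIRR of linear integer/real rings. We strengthen this completeness theorem. We let the components of a ranking function be *arbitrary* real functions. We also extend LIRR by every implication, valid over the reals, that derives an equation from equations and non-strict inequalities. Modulo the extended theory, we decide in exponential time whether a lexicographic ranking function exists, and synthesize one of least dimension if so. This holds for a weak notion that proves termination over the integers and for a strong notion that proves termination over the reals. We show that every sound analysis with the guarantee of Zhu and Kincaid is EXPTIME-hard, and that their own procedure takes non-elementary time in the worst case.

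## 1 Introduction

A ranking function certifies that a loop terminates by measuring the progress of each iteration. Complete synthesis procedures usually search a finite-dimensional family of candidates, such as the linear functions [17, 3]. Zhu and Kincaid [20] showed that no degree bound is needed if ranking conditions are interpreted in the weak arithmetic theory $\mathbf{LIRR}$ [12]. Their analysis proves termination over the reals whenever a polynomial ranking function exists modulo $\mathbf{LIRR}$. It proves termination over the integers whenever a weak lexicographic polynomial ranking function exists modulo $\mathbf{LIRR}$.

This leaves three limitations. First, a simple polynomial loop may be ranked by $x/y$ and by no tuple of polynomials (Example 1). Second, the lexicographic analysis is unsound for real variables. Third, the procedure halts by Hilbert's basis theorem and comes with no complexity bound. We show that it can require a tower of exponentials of iterations, even on linear formulas with a linear ranking function.

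This paper addresses all three. We extend $\mathbf{LIRR}$ to a theory $\mathbf{LIRR}^{=}$ with a symbol for every real function, and with every true implication from equations and non-strict inequalities to an equation. **Given a polynomial transition formula $F$, we decide in time $2^{\mathrm{poly}(|F|)}$ whether $F$ has a lexicographic ranking function modulo $\mathbf{LIRR}^{=}$, with arbitrary components, and we compute one of least dimension if it does** (Theorems 2–4). There is a version for integer executions and a version for real executions. Both are monotone, and together they strictly strengthen the completeness theorems of [20]. The guarantee of [20] alone already forces EXPTIME-hardness (Theorem 5).

The idea is to search for the values that a ranking function takes at the two ends of a transition. On each path of the loop, the theory forces these values to be affine combinations of the polynomials occurring in $F$. They define a function of the state exactly when they agree on transitions with a common endpoint, and this is a linear condition on the coefficients. We never ask whether the resulting function is a polynomial, which lets us avoid ideals altogether. By comparison, existence of a polynomial ranking function modulo $\mathbf{LIRR}$ is EXPSPACE-hard.

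Our completeness is relative to a theory, as in [20], and adding the axiom $y^2\ge0$ would make it unattainable (Proposition 2). The procedure of [20] also happens to prove termination of some loops with no ranking function modulo either theory, such as $x=0\land x'\ne0$. Ours does not reproduce those additional successes. We have not implemented the algorithm.

## 2 Background

### Linear Algebra and Polyhedral Theory

A **form** on $\mathbb R^m$ is an affine function with rational coefficients. A **polyhedron** is defined by finitely many inequalities $f\ge0$, and a **flat** by equations $f=0$, where each $f$ is a form. Either may be empty. We write $\mathrm{hull}(Y)$ for the least flat containing $Y$. Forms that agree on $Y$ therefore agree on $\mathrm{hull}(Y)$. The **integer hull** of a polyhedron $P$ is $P_I=\mathrm{conv}(P\cap\mathbb Z^m)$.

The **bit size** of a system of polynomials is the largest length of an integer that appears when each polynomial is written over a common denominator. It does not count the number of polynomials. The parameters $s,\tau,D$ below are at least 2.

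We use the following facts about a polyhedron $P\subseteq\mathbb R^m$ given by $s$ inequalities of bit size $\tau$ [18, Chapters 7, 10 and 23].

- **(F1)** If $P\ne\emptyset$, every form nonnegative on $P$ is a nonnegative rational combination of $1$ and the defining forms. If $P=\emptyset$, then $-1$ is such a combination.
- **(F2)** $P_I$ is obtained from $P$ by finitely many cuts. A cut passes from a valid inequality $k\cdot u\ge q$, with $k\in\mathbb Z^m$ and $q\in\mathbb Q$, to $k\cdot u\ge\lceil q\rceil$.
- **(F3)** Generators (points and rays) of $P$, a coordinate projection of $P$, and the hull of a face of $P$ are computable in time $(s\tau)^{\mathrm{poly}(m)}$, with bit size $\tau\,\mathrm{poly}(m)$. The same bounds hold for converting $s$ generators to inequalities.

The next two lemmas put known algorithms in the form we need. It is essential that their output bit sizes are linear in $\tau$ and independent of $s$.

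**Lemma 1.** *$P_I$ is computable in time $(s\tau)^{\mathrm{poly}(m)}$, with bit size $\tau\,\mathrm{poly}(m)$.*

*Proof.* By [18, Theorem 17.1], $P_I$ is the sum of $(P\cap C)_I$ and the recession cone of $P$, for an explicit cube $C$ of bit size $\tau\,\mathrm{poly}(m)$. The polytope $(P\cap C)_I$ has at most $(s\tau)^{\mathrm{poly}(m)}$ vertices [7].

To list them, keep the set $W$ of vertices found so far. For each inequality of $\mathrm{conv}(W)$, maximize its violation over $P\cap C\cap\mathbb Z^m$, breaking ties lexicographically. This takes time $2^{\mathrm{poly}(m)}$ times a polynomial in the input length [9]. A violating optimum is a new vertex, and if there is none then $W$ is complete. Finally apply (F3). ∎

### Semialgebraic Sets

We use the sampling theorem of Basu, Pollack and Roy [2]. Consider $s$ polynomial sign conditions in $k$ variables, of degree at most $D$ and bit size $\tau$. In time $(sD)^{O(k)}\mathrm{poly}(\tau)$ one can decide whether they have a real solution and, if so, find one of the form $(q_1(\theta),\dots,q_k(\theta))/q_0(\theta)$. Here $\theta$ is a specified root of a nonzero polynomial $h$, and $h,q_0,\dots,q_k$ are univariate integer polynomials of degree $D^{O(k)}$ and bit size $\tau D^{O(k)}$.

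**Lemma 2.** *Let $Y\subseteq\mathbb R^k$ be defined by $s$ polynomial inequalities and let $g:\mathbb R^k\to\mathbb R^m$ be a polynomial map, all of degree at most $D$ and bit size $\tau$. Then $\mathrm{hull}(g(Y))$ is computable in time $(sD\tau)^{\mathrm{poly}(k,m)}$, as at most $m+1$ equations of bit size $\tau D^{\mathrm{poly}(k,m)}$.*

*Proof.* For $j=0,\dots,m$, use sampling to look for $y_0,\dots,y_j\in Y$ such that the vectors $g(y_i)-g(y_0)$, $1\le i\le j$, have positive Gram determinant. If $j=0$ fails, the hull is empty. Otherwise take the largest successful $j$. The points $g(y_i)$ span the real affine hull of $g(Y)$, so a form $f$ vanishes on $g(Y)$ iff it vanishes at these points.

Replace $h$ by its irreducible factor vanishing at $\theta$. This takes polynomial time [14], and preserves the bound on bit size by Mignotte's bound on factors. Write $y_i=\bar q_i(\theta)/q_0(\theta)$. Then $f(g(y_i))=0$ iff $h$ divides the univariate polynomial $q_0^D\,f(g(\bar q_i/q_0))$.

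Taking remainders modulo $h$ gives rational linear equations, of bit size $\tau D^{\mathrm{poly}(k,m)}$, in the $m+1$ coefficients of $f$. By Cramer's rule their solution space has a basis of the required size. ∎

### The Arithmetic Theories LIRR and LIRR⁼

A **formula** is a Boolean combination of atoms $p\le q$, $p=q$ and $\mathit{Int}(p)$, where $p,q$ are rational polynomials. A model of $\mathbf{LIRR}$ [12] is a nontrivial commutative $\mathbb Q$-algebra with a partial order and a predicate $\mathit{Int}$ such that:

- $0\le1$, and the order is preserved by translations and by multiplication by positive rationals;
- $\mathit{Int}$ is an additive subgroup containing $1$;
- $\mathit{Int}(a)$ and $a\ge q$ imply $a\ge\lceil q\rceil$, for each $q\in\mathbb Q$ (the cutting-plane axiom).

Extend the language with a symbol for every function $\mathbb R^k\to\mathbb R$. The theory $\mathbf{LIRR}^{=}$ consists of $\mathbf{LIRR}$ and all sentences
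$$\forall \bar y.\ \alpha_1\land\dots\land\alpha_k\ \to\ e_1=e_2 \tag{E}$$
that are true in $\mathbb R$, where $e_1,e_2$ are terms and each $\alpha_i$ is an equation or a non-strict inequality between terms. Two examples are $x^2+y^2\le0\to x=0$ and $y\ge1\land x=qy\to x/y=q$, where we set $x/0=0$.

We write $\models$ for entailment modulo $\mathbf{LIRR}^{=}$. Every entailment modulo $\mathbf{LIRR}$ is one modulo $\mathbf{LIRR}^{=}$. The reals, with $\mathit{Int}$ interpreted as $\mathbb Z$, are a model of $\mathbf{LIRR}^{=}$.

### Transition Formulas

A **transition formula** $F$ is a formula over variables $X$ and their primed copies $X'$. Its length, with numbers in binary, is $|F|$. Input formulas contain only polynomials. The new function symbols serve to express ranking functions.

A **transition** is a pair $\sigma=(\sigma_0,\sigma_1)$ of states in $\mathbb R^X$. An **execution** of $F$ is an infinite sequence of states in which each consecutive pair satisfies $F$ in $\mathbb R$. We say that $F$ **terminates over $\mathbb R$** if no execution exists, and **over $\mathbb Z$** if no execution stays in $\mathbb Z^X$.

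### Ranking Functions

For any function $r:\mathbb R^X\to\mathbb R$, we write $r$ and $r'$ for the terms $r(X)$ and $r(X')$. We call $r$ a **quasi-ranking function** (QRF) of $F$ if $F\models r\ge0\land r'\le r$. It is a **ranking function** if also $F\models r'\le r-1$.

A sequence $r_1,\dots,r_k$ is a **weak lexicographic ranking function** (WLRF) of dimension $k$ if each $r_i$ is a QRF of $F\land\bigwedge_{j<i}r_j'=r_j$, and $F\land\bigwedge_{j\le k}r_j'=r_j\models\mathit{false}$. Restricting these definitions to rational polynomials and to entailment modulo $\mathbf{LIRR}$ gives those of [20].

The sequence is a **strong lexicographic ranking function** (SLRF) if
$$F\models\bigvee_{i=1}^k\Big(r_i'\le r_i-1\ \land\ \bigwedge_{j\le i}(r_j\ge0\land r_j'\le r_j)\Big). \tag{1}$$
An SLRF of dimension 1 is just a ranking function.

**Lemma 3.** *If $F$ has an SLRF, then $F$ terminates over $\mathbb R$.*

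*Proof.* Label each step of an execution with the index of a disjunct of (1) that it satisfies. Let $i$ be the least label occurring infinitely often. Eventually $r_i$ is nonnegative and non-increasing, yet it drops by at least 1 infinitely often. ∎

A WLRF implies termination over $\mathbb Z$. This is not obvious, since an arbitrary function need not take discrete values on integer states. It follows from Theorems 2 and 3.

**Example 1.** Let $F_{\mathrm{div}}$ be
$$y\ge1\ \land\ y'\ge1\ \land\ z+z'\ge0\ \land\ x=(z+z')y\ \land\ x'=(z+z'-1)y'.$$
By (E), it entails $x/y=z+z'$ and $x'/y'=z+z'-1$. So $x/y$ is a ranking function.

In contrast, every *polynomial* $r$ satisfying $r\ge0$ and $r'\le r$ on the real transitions is constant. These transitions are
$$(qy,\,y,\,z)\to((q-1)y',\,y',\,q-z),\qquad q\ge0,\quad y,y'\ge1 .$$
For $q\ge1$ the target has a successor, so $0\le r((q-1)y',y',q-z)\le r(q,1,z)$ for all $y'\ge1$. A polynomial bounded on a half-line is constant on the line. Hence $r(qy,y,z)=r(0,0,z)$ for all $q\ge0$ and all $y,z$, and $r$ depends only on $z$. Now $r(z)\ge r(q-z)\ge r(z)$ for all $z$ and all $q\ge0$, so $r$ is constant.

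Thus $F_{\mathrm{div}}$ has no lexicographic polynomial ranking function, even in the standard model. Its source states contain an open set, so the zero-stable restriction of [20] leaves it unchanged, and both procedures of [20] fail on it.

## 3 Quasi-Ranking for LIRR⁼ Transition Formulas

This section gives a finite description of all quasi-ranking functions of a formula. Section 3.1 constructs a least model for each path. Section 3.2 glues the paths together.

Fix $F$, and write its $i$-th atom as $t_i\ge0$, $t_i=0$ or $\mathit{Int}(t_i)$, for $1\le i\le m$. Then $t=(t_1,\dots,t_m)$ is a polynomial map from transitions to $\mathbb R^m$. A **path** is a conjunction that contains, for each atom, either the atom or its negation, and that propositionally implies $F$. There are at most $2^m$ paths, and $F$ is equivalent to their disjunction.

### 3.1 Saturated Paths

For a path $\pi$, let $P_\pi\subseteq\mathbb R^m$ be defined by the constraints $u_i\ge0$ and $u_i=0$ corresponding to its positive literals. Let $J$ be the set of $j$ for which $\mathit{Int}(t_j)$ is a positive literal, and let $\mathrm{pr}$ be the projection onto the coordinates in $J$. For a flat $A\subseteq\mathbb R^m$, define
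$$Q(\pi,A)=\{u\in P_\pi\cap A:\ \mathrm{pr}(u)\in(\mathrm{pr}(P_\pi\cap A))_I\},\qquad S(\pi,A)=t^{-1}(Q(\pi,A)).$$
We abbreviate these to $Q$ and $S$. Note that $t(S)\subseteq Q\subseteq A$ and $\mathrm{pr}(Q)=(\mathrm{pr}(P_\pi\cap A))_I$. The formula $t\in A$ is obtained by substituting $t$ into the constraints of $A$, and likewise for $t\in Q$.

When $A=\mathrm{hull}(t(S))\ne\emptyset$, define a structure $M(\pi,A)$ as follows.

- Its elements are all functions $S\to\mathbb R$. Function symbols act pointwise, and the variables in $X\cup X'$ denote the coordinate functions.
- $a\le b$ holds iff $b-a=f\circ t$ on $S$ for some form $f$ that is nonnegative on $Q$.
- $\mathit{Int}$ is the group generated by $1$ and the functions $t_j$ with $j\in J$.

Forms that agree on $t(S)$ agree on $A$. Consequently, for every form $f$,
$$f(t)\ge0\text{ holds in }M(\pi,A)\iff f\ge0\text{ on }Q. \tag{2}$$
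Similarly, $t_i=0$ holds iff $u_i$ vanishes on $A$. Also, $\mathit{Int}(t_i)$ holds iff $u_i$ agrees on $A$ with an integer combination of $1$ and the $u_j$, $j\in J$. So the atoms of $F$ can be evaluated in $M(\pi,A)$ by linear programming and by solving linear Diophantine equations.

We call $(\pi,A)$ **saturated** if $A=\mathrm{hull}(t(S))\ne\emptyset$ and $M(\pi,A)$ satisfies the negative literals of $\pi$.

**Algorithm 1.** Saturating a path.

```
Function saturate(π, A)
  repeat
    A_old ← A
    A ← hull(t(S(π, A)))
  until A = A_old
  if (π, A) is saturated then return A else return ∅
```

**Lemma 4.** *Let $G$ be the formula $\pi\land t\in A$.*

1. *$G\models f(t)\ge0$ for every form $f$ nonnegative on $Q$. Also $G\models e_1=e_2$ whenever the terms $e_1,e_2$ agree on $S$.*
2. *If $A=\mathrm{hull}(t(S))\ne\emptyset$, then $M(\pi,A)$ is a model of $\mathbf{LIRR}^{=}$, of $t\in A$, and of the positive literals of $\pi$. Every atom true in $M(\pi,A)$ is entailed by $G$.*
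3. *Algorithm 1 halts with a flat $A^*\subseteq A$ such that $G$ is equivalent to $\pi\land t\in A^*$. Either $A^*=\emptyset$ or $(\pi,A^*)$ is saturated.*

*Proof.* For 1, $G$ entails $t\in P_\pi\cap A$, so by (F1) it entails the inequalities of the projection. Integer combinations of the $t_j$, $j\in J$, satisfy $\mathit{Int}$. Each cut in (F2) is therefore justified by (F1) and the cutting-plane axiom. Hence $G\models t\in Q$, and (F1) gives the first claim. The second holds because $t\in Q\to e_1=e_2$ is an instance of (E).

For 2, the order of $M=M(\pi,A)$ is contained in the pointwise order, since $t(S)\subseteq Q$. This gives antisymmetry. It also gives (E): premises true in $M$ are true at every point of $S$, so the concluding equation is true at every point of $S$.

For the cutting-plane axiom, let $a=k_0+\sum_{j\in J}k_jt_j$ with integer coefficients, and suppose $a\ge q$ in $M$. By (2), $k_0+\sum_jk_ju_j\ge q$ on $Q$. Since $\mathrm{pr}(Q)$ is the convex hull of its integer points, this form is at least $\lceil q\rceil$ on $Q$. Thus $a\ge\lceil q\rceil$ in $M$. The remaining axioms, the positive literals and $t\in A$ are immediate from the definitions.

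If $e\ge0$ holds in $M$, then $e$ agrees on $S$ with $f(t)$ for a form $f$ nonnegative on $Q$. By part 1, $G\models e=f(t)\ge0$. Equations true in $M$ are covered directly by part 1. If $\mathit{Int}(e)$ holds in $M$, part 1 shows that $G$ equates $e$ with an integer combination of $1$ and the $t_j$, $j\in J$. So $G\models\mathit{Int}(e)$.

For 3, the successive flats decrease, so the loop halts. Each update preserves $G$ up to equivalence by part 1. If the final flat is nonempty and $M$ violates a negative literal $\lnot\alpha$, then $G\models\alpha$ by part 2. In that case $G$ is unsatisfiable, and returning $\emptyset$ is correct. ∎

In particular, if $(\pi,A)$ is saturated then $M(\pi,A)$ is a model of $G$. For every atom $\alpha$ of the extended language we then have
$$\pi\land t\in A\models\alpha\iff\alpha\text{ holds in }M(\pi,A). \tag{3}$$

**Example 2.** Let $\pi$ be $\mathit{Int}(x)\land2x-1\ge0\land3-2x\ge0\land xy-y-z^2\ge0$, and start from $A=\mathbb R^4$. The first iteration finds $u_2=2u_1-1$ and $u_3=3-2u_1$. In the second, the integer hull forces $u_1=1$. Then $S$ is given by $x=1$ and $z=0$, and $A$ becomes the point $(1,1,1,0)$.

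### 3.2 Complete Quasi-Ranking Function Synthesis

A **configuration** $\mathcal A$ assigns to each path $\pi$ a flat $A_\pi$ such that $A_\pi=\emptyset$ or $(\pi,A_\pi)$ is saturated. In the second case $\pi$ is **live**, and we write $Q_\pi,S_\pi,M_\pi$ for the associated objects. The configuration denotes the formula
$$F_{\mathcal A}=\bigvee_{\pi\text{ live}}(\pi\land t\in A_\pi).$$

For live paths $\pi,\rho$, possibly equal, and $i,j\in\{0,1\}$, put
$$H^{ij}_{\pi\rho}=\mathrm{hull}\{(t(\sigma),t(\tilde\sigma)):\ \sigma\in S_\pi,\ \tilde\sigma\in S_\rho,\ \sigma_i=\tilde\sigma_j\}\subseteq\mathbb R^{2m}.$$
Let $K(\mathcal A)$ be the set of tuples of forms $(f^0_\pi,f^1_\pi)_{\pi\text{ live}}$ such that, for all $\pi,\rho,i,j$:

- **(K1)** $f^0_\pi\ge0$ and $f^0_\pi-f^1_\pi\ge0$ on $Q_\pi$;
- **(K2)** $f^i_\pi(u)=f^j_\rho(\tilde u)$ for all $(u,\tilde u)\in H^{ij}_{\pi\rho}$.

It suffices to impose these conditions on generators, so $K(\mathcal A)$ is a polyhedral cone over $\mathbb Q$. A tuple **represents** a function $r$ if
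$$r(\sigma_i)=f^i_\pi(t(\sigma))\qquad\text{for all live }\pi,\ \sigma\in S_\pi,\ i\in\{0,1\}. \tag{4}$$

**Algorithm 2.** Computing a best QRF.

```
Function best-qrf(𝒜)
  compute the flats H and the cone K(𝒜)
  f ← a rational point in the relative interior of K(𝒜)
  r ← the function given by (4), and 0 on states not covered by (4)
  return (r, f)
```

**Example 3.** The formula $F_{\mathrm{div}}$ has one path, and $t_3=z+z'$. Two transitions with the same source, or with the same target, have $u_3=\tilde u_3$. If the first ends where the second begins, then $\tilde u_3=u_3-1$. So $(u_3,\,u_3-1)$ belongs to $K(\mathcal A)$. It represents $x/y$.

**Theorem 1 (Soundness and completeness of Algorithm 2).** *Let $\mathcal A$ be a configuration.*

1. *A function $r:\mathbb R^X\to\mathbb R$ is a QRF of $F_{\mathcal A}$ iff some tuple in $K(\mathcal A)$ represents it.*
2. *The function $r$ returned by Algorithm 2 is a well-defined semialgebraic QRF of $F_{\mathcal A}$.*
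3. *For this $r$ and every QRF $\tilde r$ of $F_{\mathcal A}$, there is a rational $\varepsilon>0$ such that $F_{\mathcal A}\models r-r'\ge\varepsilon(\tilde r-\tilde r')$.*

*Proof.* For 1, let $r$ be a QRF and let $\pi$ be live. By (3), there are forms $b_\pi,d_\pi$, nonnegative on $Q_\pi$, with $r=b_\pi(t)$ and $r-r'=d_\pi(t)$ on $S_\pi$. Put $f^0_\pi=b_\pi$ and $f^1_\pi=b_\pi-d_\pi$. Then (K1) and (4) hold.

By (4), the form $(u,\tilde u)\mapsto f^i_\pi(u)-f^j_\rho(\tilde u)$ vanishes on the set whose hull is $H^{ij}_{\pi\rho}$. This gives (K2). Conversely, (4), (K1) and Lemma 4(1) show that each disjunct of $F_{\mathcal A}$ entails $r\ge0$ and $r-r'\ge0$.

For 2, (K2) says that any two prescriptions in (4) for the same state agree. The graph of $r$ is first-order definable from the sets $S_\pi$, so it is semialgebraic. Now apply part 1.

For 3, let $\tilde f\in K(\mathcal A)$ represent $\tilde r$. Since $f$ is in the relative interior of the cone, $f-\varepsilon\tilde f\in K(\mathcal A)$ for some rational $\varepsilon>0$. This tuple represents $r-\varepsilon\tilde r$, which is therefore a QRF. ∎

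## 4 Lexicographic Ranking for Integer and Real Transitions

We now use the greedy strategy of [1, 3, 20]: compute a best QRF, discard what it ranks, and repeat. In mode $\mathbb Z$ we discard all transitions on which it strictly decreases. In mode $\mathbb R$ we discard a path only when the decrease on that path is bounded away from zero.

**Algorithm 3.** Synthesizing lexicographic ranking functions.

```
Function lex(F, mode)
  for each path π:  A_π ← saturate(π, ℝ^m)
  L ← the empty list
  while some path is live do
    (r, f) ← best-qrf(𝒜)
    for each live π:  d_π ← f⁰_π − f¹_π
    if mode = ℤ then
      Δ ← {live π : d_π is not identically 0 on Q_π}
      for π in Δ:  A_π ← saturate(π, hull{u ∈ Q_π : d_π(u) = 0})
    else
      Δ ← {live π : the minimum of d_π on Q_π is positive}
      scale r by a positive rational that makes these minima ≥ 1
      for π in Δ:  A_π ← ∅
    if Δ = ∅ then return none
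    append r to L
  return L
```

**Theorem 2 (Correctness of Algorithm 3).** *Algorithm 3 halts within $(m+1)2^m+1$ rounds. If it returns a list in mode $\mathbb Z$, the list is a WLRF of $F$ modulo $\mathbf{LIRR}^{=}$ and $F$ terminates over $\mathbb Z$. If it returns a list in mode $\mathbb R$, the list is an SLRF of $F$ modulo $\mathbf{LIRR}^{=}$ and $F$ terminates over $\mathbb R$.*

*Proof.* Each round with $\Delta\ne\emptyset$ replaces some $A_\pi$ by a strictly smaller flat. This happens at most $m+1$ times per path, which gives the bound. Let $r_i$ be the function appended in round $i$, and let $F^{(i)}$ be the formula denoted by the configuration after that round. By Lemma 4(3), $F^{(0)}$ is equivalent to $F$.

*Mode $\mathbb Z$.* We claim that
$$F^{(i)}\text{ is equivalent to }F^{(i-1)}\land r_i'=r_i. \tag{5}$$
A live disjunct $\pi\land t\in A_\pi$ entails $t\in Q_\pi$ and $r_i-r_i'=d_\pi(t)$. If $\pi\notin\Delta$, it therefore already entails $r_i'=r_i$.

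If $\pi\in\Delta$, let $B$ be the flat passed to `saturate`. By (E), $t\in Q_\pi\land d_\pi(t)=0$ entails $t\in B$. Conversely, $B\subseteq A_\pi$ and $d_\pi$ vanishes on $B$. With Lemma 4(3), this proves (5). By (5) and Theorem 1(2), a returned list is a WLRF.

Next suppose that $F^{(i-1)}$ has an integer execution. Since $\mathbb R$ is a model of the theory, each of its steps $\sigma$ lies in $S_\pi$ for some live $\pi$. So $r_i(\sigma_0)=f^0_\pi(t(\sigma))$. The finitely many polynomials $f^0_\pi\circ t$ have a common denominator $b$. Along the execution, $r_i$ is thus non-increasing with values in $\frac1b\mathbb N$, and hence eventually constant. By (5), a tail of the execution is an integer execution of $F^{(i)}$. If a list is returned, the last formula is *false*, so $F$ has no integer execution.

*Mode $\mathbb R$.* A path that is not live initially is unsatisfiable. Any other path $\pi$ is equivalent to $\pi\land t\in A_\pi$, and its flat is unchanged until it is discarded. If this happens in round $i$, then $\pi$ entails the $i$-th disjunct of (1), by Theorem 1(2) and Lemma 4(1). So a returned list is an SLRF, and Lemma 3 applies. ∎

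**Theorem 3 (Completeness of Algorithm 3).** *Suppose that a transition formula $F$ has a WLRF (respectively, an SLRF) of dimension $k$ modulo $\mathbf{LIRR}^{=}$, with arbitrary real functions as components. Then Algorithm 3 in mode $\mathbb Z$ (respectively, $\mathbb R$) returns one of dimension at most $k$, with semialgebraic components.*

*Proof.* Let $\tilde r_1,\dots,\tilde r_k$ be the given sequence. Consider a round with current formula $G$, in which Algorithm 2 returns $r$. Some path is live, so $G$ is satisfiable.

*Mode $\mathbb Z$.* Put $G_j=F\land\bigwedge_{l\le j}\tilde r_l'=\tilde r_l$, and let $j$ be greatest with $G\models G_j$. Since $G_k$ is unsatisfiable, $j<k$. Then $\tilde r_{j+1}$ is a QRF of $G$, and Theorem 1(3) gives
$$G\land r'=r\ \models\ G_{j+1}.$$
As $G\not\models G_{j+1}$, we have $G\not\models r'=r$, so $\Delta\ne\emptyset$. By (5), the next formula entails $G_{j+1}$. The index $j$ therefore increases in every round, and the algorithm returns a list after at most $k$ rounds.

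*Mode $\mathbb R$.* For each initially live $\pi$, the model $M_\pi$ satisfies $F$. It therefore satisfies some disjunct of (1) for the given sequence, say with index $j(\pi)$. This disjunct is a conjunction of atoms, so $\pi$ entails it by (3).

Let $j$ be the least $j(\pi)$ among the currently live paths. Then $\tilde r_j$ is a QRF of $G$. By Theorem 1(3), there is $\varepsilon>0$ such that every live $\pi$ with $j(\pi)=j$ entails $r-r'\ge\varepsilon$. By (2) and (3), $d_\pi\ge\varepsilon$ on $Q_\pi$ for these paths, so the round discards them all. Again at most $k$ rounds are needed. ∎

**Corollary 1 (Subsumption of polynomial ranking functions).** *If $F$ has a polynomial ranking function modulo $\mathbf{LIRR}$, then mode $\mathbb R$ succeeds. If $F$ has a weak lexicographic polynomial ranking function of dimension $k$ modulo $\mathbf{LIRR}$, then mode $\mathbb Z$ succeeds within $k$ rounds. Neither converse holds.*

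*Proof.* Apply Theorem 3, using that $\mathbf{LIRR}^{=}$ extends $\mathbf{LIRR}$. Example 1 refutes both converses. ∎

**Corollary 2 (Monotonicity).** *If $F\models G$ and Algorithm 3 succeeds on $G$, then it succeeds on $F$ in the same mode.*

*Proof.* A WLRF or SLRF of $G$ is also one of $F$. Apply Theorems 2 and 3. ∎

## 5 Complexity

We bound the running time of Algorithm 3, prove a matching hardness result, and compare with the procedure of [20].

### 5.1 An Exponential Upper Bound

**Theorem 4 (Running time).** *In either mode, Algorithm 3 can be implemented in time $2^{\mathrm{poly}(|F|)}$, with each component output as the case description (4).*

*Proof.* Call a quantity *exponential* if it is at most $2^{\mathrm{poly}(|F|)}$. Both $m$ and the number of variables are $O(|F|)$. The degree and the expanded size of $t$ are exponential.

The main point is to bound the bit size of the flats. Fix a path $\pi$. The values taken by its flat during the whole run, including inside `saturate`, form a descending chain. So the flat changes at most $m+1$ times. When it does not change, we keep its old description.

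Suppose the current flat is given by at most $m+1$ equations of bit size $\tau$. By (F3) and Lemma 1, $Q$ is computable in time $\tau^{\mathrm{poly}(|F|)}$ and has bit size $\tau\,\mathrm{poly}(|F|)$. The next flat, if nonempty, arises in one of two ways.

- It is $\mathrm{hull}(t(S))$. By Lemma 2 its bit size is $\tau\,2^{\mathrm{poly}(|F|)}$, regardless of how many inequalities define $Q$.
- It is the hull of the face of $Q$ on which $d_\pi$ vanishes. We describe this face by turning inequalities of $Q$ into equations, without using the coefficients of $d_\pi$. The bit size is then $\tau\,\mathrm{poly}(|F|)$.

After $m+1$ changes, the bit size is at most $(2^{\mathrm{poly}(|F|)})^{m+1}$, which is exponential. Hence every $Q_\pi$ and $S_\pi$ has an exponential description, and each call of `saturate` takes exponential time.

Each flat $H^{ij}_{\pi\rho}$ is computed by Lemma 2, with $4|X|$ variables and $2m$ coordinates, in exponential time. So $K(\mathcal A)$ is given by a linear system of exponential size. For each of its inequalities, linear programming finds a point of the cone at which that inequality is strict, if one exists. The sum of these points lies in the relative interior. Computing $\Delta$ and the faces also reduces to linear programming. Finally, the number of rounds is exponential by Theorem 2. ∎

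### 5.2 A Matching Lower Bound

The next lemma is a tool built from two standard ingredients: simulation of Turing machines by piecewise linear maps, and complementary slackness.

**Lemma 5.** *Let $\mathcal L\in\mathrm{EXPTIME}$. From a word $\omega$ one can compute in polynomial time a number $N=2^\kappa-1$ in binary, and bounded polyhedra $\mathit{Init},\mathit{Fin}\subseteq\mathbb R^n$ and $\mathit{Step}\subseteq\mathbb R^{2n}$, such that $\omega\in\mathcal L$ iff the following system is feasible:*
$$z_0\in\mathit{Init},\qquad(z_i,z_{i+1})\in\mathit{Step}\quad(0\le i<N),\qquad z_N\in\mathit{Fin}. \tag{6}$$

*Proof.* Let $\mathrm{sat}(a)=\max(0,a)-\max(0,a-1)$, applied coordinatewise. Siegelmann and Sontag [19] simulate any Turing machine, with at most polynomial slowdown, by iterating a fixed map $\xi\mapsto\mathrm{sat}(W\xi+a)$ on a unit cube, with $W$ and $a$ rational. The rational initial vector is computable from the input in polynomial time. A designated coordinate stays 0 until the machine halts, at which point it becomes 1.

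Take a machine that halts in exponential time on $\mathcal L$ and diverges elsewhere. Add a coordinate that is constantly 1, and one that stays 1 once halting has been signalled. We obtain fixed rational matrices $U,V$ and a trajectory
$$\xi_0=\xi(\omega),\qquad\xi_{i+1}=U\max(0,V\xi_i)$$
in a unit cube. For a suitable $\kappa=\mathrm{poly}(|\omega|)$, we have $\omega\in\mathcal L$ iff the first coordinate of $\xi_N$ is 1.

Write $\mathbf 1$ for the all-ones vector. Choose positive rational constants as follows:

- $\gamma$ bounds $\|V^\top\mu\|_\infty$ for $0\le\mu\le2\cdot\mathbf 1$;
- $\delta\le\frac12$ satisfies $\|\delta U^\top p\|_\infty\le\frac12$ for $\|p\|_\infty\le\gamma$;
- $\Gamma$ bounds $2\,(\mathbf 1\cdot\max(0,V\xi))$ on the unit cube.

A point is $z=(\xi,p,q)$. All three polyhedra require that $\xi$ lies in the unit cube, $\|p\|_\infty\le\gamma$ and $0\le q\le\Gamma$. In addition, $\mathit{Init}$ requires $\xi=\xi(\omega)$ and $q=p\cdot\xi(\omega)$. The polyhedron $\mathit{Fin}$ requires $p=0$, $q=0$, and that the first coordinate of $\xi$ is 1. We obtain $\mathit{Step}$ by eliminating $y,\mu,\nu$ from the fixed system
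$$y\ge0,\quad y\ge V\xi,\quad\xi'=Uy,\qquad\mu,\nu\ge0,\quad\mu+\nu=\mathbf 1+\delta U^\top p',$$
$$p=V^\top\mu,\qquad q=\mathbf 1\cdot y+\delta q'.$$
Substitution gives
$$(q-p\cdot\xi)-\delta(q'-p'\cdot\xi')=\mu\cdot(y-V\xi)+\nu\cdot y\ \ge\ 0. \tag{7}$$

Given a solution of (6), multiply (7) at step $i$ by $\delta^i$ and sum. The left sides telescope to 0, so each right side is 0. Every coordinate of $\mu+\nu$ is at least $\frac12$, which forces $y=\max(0,V\xi)$ at every step. The $\xi_i$ thus form the true trajectory, and $\omega\in\mathcal L$.

Conversely, let $\omega\in\mathcal L$. Take the true trajectory, with $y_i=\max(0,V\xi_i)$, and work backwards from $p_N=0$ and $q_N=0$. Assign each coordinate of $\mathbf 1+\delta U^\top p_{i+1}$ wholly to $\mu_i$ if that coordinate of $V\xi_i$ is positive, and wholly to $\nu_i$ otherwise. The equations then define $p_i$ and $q_i$, which obey the bounds by the choice of constants. Every right side of (7) is 0, so $q_0=p_0\cdot\xi_0$ and (6) holds. ∎

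**Theorem 5 (Hardness).** *Let $\mathcal C$ be any set of transition formulas that contains every formula with a polynomial ranking function modulo $\mathbf{LIRR}$, and contains only formulas that terminate over $\mathbb Z$. Then $\mathcal C$ is EXPTIME-hard, even on negation-free linear formulas.*

*Proof.* We reduce the complement of $\mathcal L\in\mathrm{EXPTIME}$ to $\mathcal C$, using Lemma 5. Let $\mathit{Bits}$ be the formula $\ell=\sum_{j<\kappa}2^jb_j\land\bigwedge_j(b_j=0\lor b_j=1)$, and let $\mathit{Bits}'$ be its primed copy. Define
$$\begin{aligned}F_\omega={}&\mathit{Bits}\land\mathit{Bits}'\land w\ge1\land w'=w\ \land\\&\big[(\ell'=\ell+1\land(z,z')\in w\,\mathit{Step})\ \lor\ (\ell=N\land\ell'=0\land z\in w\,\mathit{Fin}\land z'\in w\,\mathit{Init})\big].\end{aligned}$$
Membership in a scaled polyhedron is expressed linearly, by multiplying the constant terms by $w$.

If $\omega\in\mathcal L$, then (6) has a rational solution. Scaling it by a common denominator $w$ gives a periodic integer execution. So $F_\omega\notin\mathcal C$.

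If $\omega\notin\mathcal L$, then (F1) gives an identity
$$\alpha(z_0)+\sum_{i<N}\rho_i(z_i,z_{i+1})+\beta(z_N)=-1,$$
where the forms $\alpha,\rho_i,\beta$ are nonnegative on $\mathit{Init},\mathit{Step},\mathit{Fin}$ respectively. Put
$$g_i=-\alpha-\sum_{j<i}\rho_j=1+\sum_{j\ge i}\rho_j+\beta.$$
The two expressions have only the variables $z_i$ in common, so $g_i$ is a form in $z_i$. We have $g_0\le0$ on $\mathit{Init}$, $g_i(z)\ge g_{i+1}(z')$ on $\mathit{Step}$, and $g_N\ge1$ on $\mathit{Fin}$. Define the linear polynomials
$$r_i=(N+1)\,w\,g_i(z/w)+cw+N-i.$$
The polyhedra are bounded, so for a large enough integer $c$, every real transition with $\ell=i$ satisfies $r_i\ge0$. A transition from $\ell=i$ to $\ell'=i+1$ has $r_i-r_{i+1}'\ge1$. A transition from $\ell=N$ to $\ell'=0$ has $r_N-r_0'\ge(N+1)w-N\ge1$. For each choice of the bits, these are linear consequences of non-strict linear constraints. By (F1) they hold modulo $\mathbf{LIRR}$.

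Let $\lambda_0,\dots,\lambda_N$ be the Lagrange polynomials for the nodes $0,\dots,N$, and put $r=\sum_i\lambda_i(\ell)\,r_i$. The ring axioms derive $r=r_i$ from $\ell=i$. Hence $r$ is a polynomial ranking function of $F_\omega$ modulo $\mathbf{LIRR}$, and $F_\omega\in\mathcal C$. ∎

Theorems 2–5 together give the following.

**Corollary 3.** *For polynomial transition formulas, existence modulo $\mathbf{LIRR}^{=}$ of a ranking function, of a WLRF, and of an SLRF are each EXPTIME-complete.*

### 5.3 Comparison with Ideal-Based Synthesis

Deciding existence of a *polynomial* ranking function modulo $\mathbf{LIRR}$ is EXPSPACE-hard. Indeed, the formula $\bigwedge_ig_i=0\land g\ne0\land X'=X$ has one iff it is unsatisfiable. This happens iff $g$ lies in the ideal $I$ generated by the $g_i$: otherwise $\mathbb Q[X]/I$, ordered by the cone $\mathbb Q^{\ge0}$ and with $\mathit{Int}=\mathbb Z$, is a model. Polynomial ideal membership over $\mathbb Q$ is EXPSPACE-hard [15].

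Both termination procedures of [20] begin with the **zero-stable restriction**. Starting from $F_0=F$, it computes
$$I_k=\{p\in\mathbb Q[X]:F_k\models_{\mathbf{LIRR}}p=0\}$$
and obtains $F_{k+1}$ from $F_k$ by conjoining $p'=0$ for generators $p$ of $I_k$. It stops at the first $k\ge1$ with $I_k=I_{k-1}$. Let $T_0=1$ and $T_i=2^{T_{i-1}}$.

**Proposition 1.** *For each $h\ge1$ there is a linear transition formula of size $\mathrm{poly}(h)$, with a linear ranking function modulo $\mathbf{LIRR}$, on which the zero-stable restriction takes at least $T_h$ iterations.*

*Proof.* Write □ for nondeterministic choice. Let $\mathrm{Rep}_0(B)$ be "$B$ □ skip". For $i\ge1$, let $\mathrm{Rep}_i(B)$ be

```
c_i := 0
while (*) {
  x_i := c_i
  Rep_{i-1}( x_i := x_i/2  □  x_i := (x_i − 1)/2 )
  assume x_i = 0
  B;  c_i := c_i + 1
}
```

Let $B$ be skip, or a choice of assignments that leave $c_j,x_j$ unchanged for $j\le i$. Then $\mathrm{Rep}_i(B)$ has no infinite run, and it can execute $B$ any number of times from $0$ to $T_i$, but no more. This follows by induction: the assumption can be passed iff $c_i$ is a natural number with at most $T_{i-1}$ binary digits.

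Encode $\mathrm{Rep}_h(\mathrm{skip})$ with a program counter, and add a variable $y$ that every step decrements. This gives a disjunction over edges $e$, each with a guard made of linear equations and an affine update $X'=\varphi_e(X)$. Let $F$ be this disjunction conjoined with $y\ge0$. Then $y$ is a ranking function of $F$.

Let $W_k$ be the set of real states from which $k$ steps are possible when the condition $y\ge0$ is ignored. Membership in $W_k$ does not depend on $y$. We show by induction that the real zero set of $I_k$ is $W_{k+1}$.

A state of $W_{k+1}$ with $y\ge0$ has a successor in $W_k$, where all $I_j$ with $j<k$ vanish. So it is the source of a real transition of $F_k$, and $I_k$ vanishes there. This extends from $y\ge0$ to all $y$, since the elements of $I_k$ are polynomials.

Now let $v\notin W_{k+1}$. For each edge $e$, choose a polynomial that is nonzero at $v$, as follows. If the guard fails at $v$, take a violated guard polynomial. Otherwise $\varphi_e(v)\notin W_k$, so $k\ge1$, and we take $p\circ\varphi_e$ for some $p\in I_{k-1}$ with $p(\varphi_e(v))\ne0$. On each edge, $F_k$ entails that the chosen polynomial is zero. Their product therefore belongs to $I_k$, and it is nonzero at $v$. This completes the induction.

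From the program's entry state all runs are finite. By König's lemma they have a maximum length $n$, and $n\ge T_h$. Hence $W_n\ne W_{n+1}$. But $I_k=I_{k-1}$ implies $W_{k+1}=W_k$, after which the sequence of sets $W_j$ is constant. So the restriction cannot stop at any $k\le n$. ∎

### 5.4 A Limit on the Theory

The axioms (E) conclude only equations. This restriction cannot be dropped, even for the simplest nonlinear inequality.

**Proposition 2.** *Let $\mathbf T$ be $\mathbf{LIRR}^{=}$ together with $\forall y.\,y^2\ge0$. No decidable set of transition formulas contains every formula with a ranking function modulo $\mathbf T$ and contains only formulas that terminate over $\mathbb Z$.*

*Proof.* It is undecidable whether a deterministic counter machine halts from every configuration [5]. Encode such a machine as a disjunction $F$ of conjunctions of linear constraints, testing each counter by $c=0$ or $c\ge1$. If some configuration does not halt, then $F$ has an integer execution.

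Otherwise $F$ has no real execution, since rounding the counters down would give an infinite run of the machine. Let $r(v)$ be the length of the unique run from $v$. For $e=r$ and for $e=r-r'-1$, each disjunct of $F$ implies $e\ge0$ in $\mathbb R$. By (E), it entails $e=(\sqrt{|e|})^2$. So $r$ is a ranking function modulo $\mathbf T$. A set as in the statement would therefore decide whether the machine always halts. ∎

## 6 Related Work

*Ranking function synthesis.* The closest work is that of Zhu and Kincaid [20]. We take from it the notion of completeness modulo a weak theory and the definition of weak lexicographic ranking. We also build on its observation that the weak theory confines bounded terms to a finitely generated cone, up to equations. Our gluing condition (K2) replaces its ideal computations.

Complete synthesis of linear ranking functions goes back to Podelski and Rybalchenko [17]. The greedy lexicographic scheme and its optimality in dimension are due to Alias et al. [1] and to Ben-Amram and Genaim [3]. The latter also use relative interior points and restriction to faces. Leike and Heizmann [13] synthesize piecewise linear ranking functions from templates, and Cousot [8] synthesizes polynomial ones of bounded degree. See [4] for a survey.

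*Weak arithmetic.* The theory $\mathbf{LIRR}$, its least models, and the alternation of polyhedral and algebraic saturation are due to Kincaid, Koh and Zhu [12]. The structures $M(\pi,A)$ adapt their construction. We use the ring of all real functions on a semialgebraic set where they use a quotient of a polynomial ring.

*Decision procedures for termination.* Neumann, Ouaknine and Worrell [16] show that a single-path real loop with a compact semialgebraic guard and a continuous semialgebraic update terminates iff it has a polynomial ranking function. For a single conjunction of linear constraints, Karimov, Ouaknine and Worrell prove that termination is decidable over the reals, with piecewise ratios of affine functions as certificates [10], and undecidable over the integers [11]. Those results concern the standard model and restricted loops, whereas ours concern all polynomial transition formulas modulo a theory. The nested counters in Proposition 1 follow a familiar pattern in non-elementary lower bounds, used for example for faulty channel machines [6].

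## References

1. C. Alias, A. Darte, P. Feautrier, L. Gonnord. Multi-dimensional rankings, program termination, and complexity bounds of flowchart programs. SAS, 2010.
2. S. Basu, R. Pollack, M.-F. Roy. On the combinatorial and algebraic complexity of quantifier elimination. *J. ACM* 43(6), 1996.
3. A. M. Ben-Amram, S. Genaim. Ranking functions for linear-constraint loops. *J. ACM* 61(4), 2014.
4. A. M. Ben-Amram, S. Genaim, J. Ouaknine, J. Worrell. Termination analysis of linear-constraint programs. *Found. Trends Program. Lang.* 10(1–2), 2026. arXiv:2509.06752.
5. V. Blondel, O. Bournez, P. Koiran, C. Papadimitriou, J. Tsitsiklis. Deciding stability and mortality of piecewise affine dynamical systems. *Theor. Comput. Sci.* 255, 2001.
6. P. Bouyer, N. Markey, J. Ouaknine, Ph. Schnoebelen, J. Worrell. On termination for faulty channel machines. STACS, 2008.
7. W. Cook, M. Hartmann, R. Kannan, C. McDiarmid. On integer points in polyhedra. *Combinatorica* 12, 1992.
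8. P. Cousot. Proving program invariance and termination by parametric abstraction, Lagrangian relaxation and semidefinite programming. VMCAI, 2005.
9. R. Kannan. Minkowski's convex body theorem and integer programming. *Math. Oper. Res.* 12(3), 1987.
10. T. Karimov, J. Ouaknine, J. Worrell. Termination is decidable for linear constraint loops over the reals. arXiv:2612.11770.
11. T. Karimov, J. Ouaknine, J. Worrell. Termination is undecidable for linear constraint loops over the integers. arXiv:2612.41275.
12. Z. Kincaid, N. Koh, S. Zhu. When less is more: consequence-finding in a weak theory of arithmetic. POPL, 2023. arXiv:2211.04000.
13. J. Leike, M. Heizmann. Ranking templates for linear loops. *Log. Methods Comput. Sci.* 11(1), 2015.
14. A. K. Lenstra, H. W. Lenstra, L. Lovász. Factoring polynomials with rational coefficients. *Math. Ann.* 261, 1982.
15. E. W. Mayr, A. R. Meyer. The complexity of the word problems for commutative semigroups and polynomial ideals. *Adv. Math.* 46, 1982.
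16. E. Neumann, J. Ouaknine, J. Worrell. On ranking function synthesis and termination for polynomial programs. CONCUR, 2020.
17. A. Podelski, A. Rybalchenko. A complete method for the synthesis of linear ranking functions. VMCAI, 2004.
18. A. Schrijver. *Theory of Linear and Integer Programming.* Wiley, 1986.
19. H. T. Siegelmann, E. D. Sontag. On the computational power of neural nets. *J. Comput. Syst. Sci.* 50(1), 1995.
20. S. Zhu, Z. Kincaid. Breaking the mold: nonlinear ranking function synthesis without templates. CAV, 2024. arXiv:2409.18063.
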